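# ON THE NUMBER OF STEPS NEEDED BY MART AND BY BREGMAN'S METHOD FOR PACKING AND COVERING INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For $x\in\mathbf R^n_+$ put $\operatorname{ent}x=-\sum_jx_j\log x_j$, with $0\log0=0$. We consider the problem

$$\text{maximize }\operatorname{ent}x\quad\text{subject to}\quad\langle a^i,x\rangle\le b_i\quad(1\le i\le m),\tag{1}$$

in which every row of the system $Ax\le b$ satisfies one of the conditions

$$b_i>0\quad\text{and}\quad0\le a^i_j\le1\ \text{ for all }j,\tag{2}$$

$$b_i<0\quad\text{and}\quad-1\le a^i_j\le0\ \text{ for all }j.\tag{3}$$

We speak of a *packing* row in case (2) and of a *covering* row in case (3).

Bregman's method [2], [5] solves (1) one row at a time, and each step requires the root of a nonlinear equation. Censor, De Pierro, Elfving, Herman and Iusem [3] showed that under (2) and (3) this inner loop can be replaced by a single secant step, the closed formula of MART [7], without changing the limit. Their theory treats the two kinds of rows alike and gives no rate. This suggests the question studied here: *how many steps are needed in the worst case over all such matrices, and what does the inner loop buy?*

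Suppose first that all rows are of one kind, that each is scaled to have largest entry $1$ in modulus, and that the dual vector starts at zero. Let $M$ be the sum of the components of the solution. We show that Bregman's method with randomly chosen rows reduces the expected relative entropy error to $\varepsilon M$ in

$$O\big(m\Lambda^2(\varepsilon^{-1}+\Lambda)\big)\ \text{ steps},\qquad\Lambda=2+\log(n/\varepsilon)+|\log M|,$$

whatever the entries of $A$ are. On covering rows MART obeys the same bound. On packing rows it obeys no bound of this kind. We give another closed formula for packing rows which restores the bound, so that an inner loop is never needed for it. Systems with both kinds of rows are also covered, provided that they have a positive solution and that the multipliers of the covering rows satisfy a bound. An example shows that such a bound cannot be dispensed with.

For cyclic control with relaxation parameter $\lambda$ our bound is multiplied by $\lambda^{-1}+\lambda\nu$, where $\nu$ is the largest number of nonzero entries in a column. For high accuracies this factor is attained. Thus the best relaxation parameter in the worst case is of order $\nu^{-1/2}$, and it improves on the exact method by a factor of order $\sqrt\nu$.

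Linear convergence of dual ascent methods is known from Luo and Tseng [9], with constants that come from error bounds for the particular matrix. Peyré [12] obtains an $O(1/k)$ rate for two blocks of equalities, with a constant involving the column sums of $A$ and a bound on the dual iterates. The Sinkhorn case is treated by Wang [16].

Bounds independent of the size of the entries are familiar for packing and covering *linear* programs [8] and for nonnegative least squares [6], where they belong to specially designed algorithms. The closest work is that of Allen-Zhu and Orecchia [1] and of Wang, Rao and Mahoney [15]. For systems of one kind they minimize essentially our dual function, using momentum and truncated gradients. They also identify an asymmetry between packing and covering, which reappears here, and [15] removes it by truncating the rows at several scales. We do not improve on their running times for linear programs. Our subject is the classical iteration, for which we know of no earlier bound that is uniform in the matrix.

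Section 2 introduces the steps and the new formula. Section 3 contains the two main estimates, and Section 4 the upper and lower bounds. Conclusions follow in Section 5, and the proof of the lower bounds is in the Appendix.

## 2. Bregman's method and MART as dual descent methods

Two assumptions are in force throughout. First, $\max_j|a^i_j|=1$ for every $i$. This normalization does not affect the primal steps of Bregman's method, and it gives MART the longest steps that (2) and (3) allow. Second, $Ax\le b$ has a solution with positive components. This is automatic if all rows are of one kind.

For $z\in\mathbf R^m_+$ define

$$x_j(z):=\exp\big(-1-(A^Tz)_j\big),\qquad F(z):=\sum_jx_j(z)+\langle b,z\rangle.\tag{4}$$

Let $x^*$ solve (1), and put $M:=\sum_jx_j^*$. By the Kuhn–Tucker theorem [13, Theorem 28.2] there is a $z^*\ge0$ with $x^*=x(z^*)$ and $\langle z^*,b-Ax^*\rangle=0$. With $D(y,x):=\sum_j(y_j\log(y_j/x_j)-y_j+x_j)$, substitution gives

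$$F(z)-\operatorname{ent}y=D(y,x(z))+\langle z,b-Ay\rangle\qquad(y\ge0).\tag{5}$$

Hence the *gap* $G(z):=F(z)-F(z^*)$ satisfies $G(z)\ge D(x^*,x(z))$. Since $\log t\le t/2$, it follows that

$$X(z):=\sum_jx_j(z)\le2\big(M+G(z)\big).\tag{6}$$

*Iteration scheme.* Start from any $z^0\ge0$ and write $x^k=x(z^k)$. With $i=i(k)$ given by the control, and $e^i$ the $i$th unit vector, put

$$d_k=\min\{z^k_i,c_k\},\qquad z^{k+1}=z^k-d_ke^i,\qquad x_j^{k+1}=x_j^k\exp(d_ka^i_j).\tag{7}$$

Bregman's choice $c_k^B$ and the MART choice $c^M_k$ of the parameter $c_k$ are defined by

$$\sum_ja_j^ix_j^k\exp(c_k^Ba_j^i)=b_i,\qquad c_k^M=\operatorname{sgn}(b_i)\log\frac{b_i}{\langle a^i,x^k\rangle}.\tag{8}$$

By underrelaxation we mean multiplying $c_k$ by a factor in $(0,1]$. For MART this is the convention of [3]. For Bregman's method it differs from that of [5], where the hyperplane is moved.

Define

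$$\begin{aligned}\Phi_i(z,d)&:=F(z)-F(z-de^i)=b_id-\sum_jx_j(z)\big(e^{da_j^i}-1\big),\\ \tilde\Phi_i(z,d)&:=b_id-\sum_j|a^i_j|\,x_j(z)\big(e^{d\operatorname{sgn}b_i}-1\big).\end{aligned}\tag{9}$$

Both functions are concave in $d$ and vanish at $d=0$. Convexity of the exponential gives $\tilde\Phi_i\le\Phi_i$, the inequality that underlies iterative scaling [4]. At $z=z^k$ they are maximized by $c_k^B$ and $c_k^M$, respectively.

The *gain* of step $k$ is $\gamma_k:=F(z^k)-F(z^{k+1})$. Let $\gamma_k^B$ and $\gamma_k^M$ be the gains that $c^B_k$ and $c_k^M$ would produce in (7). Then

$$\gamma_k^B=\max_{d\le z^k_i}\Phi_i(z^k,d),\qquad\gamma_k^M\ge\max_{d\le z_i^k}\tilde\Phi_i(z^k,d).\tag{10}$$

Let $\theta,\lambda\in(0,1]$. We call step $k$ a *$(\theta,\lambda)$-step* if $c_k$ lies between $0$ and $\lambda c_k^B$ and

$$\gamma_k\ge\theta\gamma_k^B\ \text{ on a packing row},\qquad\gamma_k\ge\theta\gamma_k^M\ \text{ on a covering row}.$$

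LEMMA 1. *Let $\varrho$ be the least nonzero $|a^i_j|$ in the row $i=i(k)$. Then $c^M_k$ lies between $\varrho c_k^B$ and $c_k^B$. Furthermore, let $0<\theta\le\lambda\le1$.*

(i) *If $c_k$ lies between $\theta c_k^B$ and $\lambda c_k^B$, the step is a $(\theta,\lambda)$-step.*

(ii) *If $c_k$ lies between $\theta c_k^M$ and $\lambda c^B_k$, the step is a $(\theta,\lambda)$-step on a covering row and a $(\varrho\theta,\lambda)$-step on a packing row.*

*Proof.* The function $c\mapsto\operatorname{sgn}(b_i)\log\big(\sum_ja^i_jx^k_je^{ca^i_j}/b_i\big)$ equals $-c^M_k$ at $0$ and vanishes at $c_k^B$. Its derivative is a weighted mean of the nonzero $|a^i_j|$, and so lies in $[\varrho,1]$. This proves the first claim.

Let $c'$ be $c^M_k$ or $c_k^B$, and let $c_k$ lie between $\theta c'$ and $c_k^B$. Then $d_k$ lies between $\theta\min\{z_i^k,c'\}$ and $\min\{z^k_i,c_k^B\}$. Since $\Phi_i(z^k,\cdot)$ is concave and grows as $d$ moves from $0$ to $c_k^B$, we get $\gamma_k\ge\theta\Phi_i(z^k,\min\{z_i^k,c'\})$. Together with the first claim this gives (i) and (ii). ∎

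The factor $\varrho$ can be avoided without an inner loop. Consider a packing row, drop the indices $i$ and $k$, and number the nonzero entries so that $a_1\ge\dots\ge a_s>0$. This sorting is done once. Put

$$g=|\langle a,x\rangle-b|,\qquad T_l=\sum_{j\le l}a_jx_j,\qquad Q_l=\sum_{l<j\le s}a_j^2x_j,$$

and define

$$c^E:=\begin{cases}-\displaystyle\max_{0\le l<s}\frac{g-T_l}{Q_l},&\text{if }\langle a,x\rangle>b,\\[3mm] \displaystyle\frac13\min\Big\{\frac g{Q_0},\ \min_{1\le l\le s}\frac{\log(1+g/T_l)}{a_l}\Big\},&\text{if }\langle a,x\rangle\le b.\end{cases}\tag{11}$$

Like the MART step, this takes $O(s)$ operations.

LEMMA 2. *On a packing row, $c_k=\lambda_kc^E$ with $0<\theta\le\lambda_k\le\lambda\le1$ gives a $(\theta/3,\lambda)$-step.*

*Proof.* Suppose that $\langle a,x\rangle>b$, so that $d_k=c_k<0$. For $\delta\ge0$,

$$\Phi(-\delta)=g\delta-\sum_jx_j\big(e^{-a_j\delta}-1+a_j\delta\big).$$

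Let $H(y)=\int_0^y\min\{t,1\}\,dt$ and $\bar\Phi(\delta)=g\delta-\sum_jx_jH(a_j\delta)$. We have $\bar\Phi'(\delta)=g-\min_{0\le l\le s}(T_l+\delta Q_l)$, and $T_s>g$. So $\bar\Phi$ is maximized at $-c^E$. The inequality $1-e^{-y}\le\min\{y,1\}$ gives $|c^E|\le|c^B|$.

Moreover $2H(y/2)\le e^{-y}-1+y\le H(y)$ for $y\ge0$. Here the left inequality says that $e^{-y}\ge(\max\{1-y/2,0\})^2$. Hence

$$\Phi(c^B)\le2\bar\Phi(-c^B/2)\le2\bar\Phi(-c^E)\le2\Phi(c^E),$$

and concavity gives $\gamma_k\ge\theta\gamma_k^B/2$.

The case $g=0$ is trivial, so suppose that $\langle a,x\rangle<b$ and put $\delta=3c^E$. Now $c^B$ solves $\sum_ja_jx_j(e^{a_jc}-1)=g$. Therefore $c^BQ_0\le g$ and $T_l(e^{a_lc^B}-1)\le g$ for all $l$, that is, $c^B\le\delta$.

Let $T(y)$ be the sum of $a_jx_j$ over those $j$ for which $a_j\delta\ge y$. The definition of $\delta$ gives $\int_0^\infty T\le g$ and $T(y)\le g/(e^y-1)$. Thus

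$$\sum_ja_jx_j\big(e^{a_j\delta/3}-1\big)=\frac13\int_0^\infty e^{y/3}T(y)\,dy\le\frac g3\Big(1+\int_0^\infty\frac{e^{y/3}-1}{e^y-1}\,dy\Big)\le\frac{5g}6,$$

because the last integrand is at most $e^{-2y/3}$. So $c^B/3\le c^E\le c^B$, and Lemma 1 applies. ∎

## 3. The relationship between the gain and the gap

We first bound the distance travelled in a run of steps. This is where underrelaxation helps.

LEMMA 3. *Consider consecutive $(\theta,\lambda)$-steps starting from $z$, and suppose that for each $j$ at most $\nu$ of them use a row with $a^i_j\ne0$. Let $\Gamma$ be their total gain and let $\Omega=\sum_k\sum_j|x_j^{k+1}-x_j^k|$. Then, for $0<\xi\le1/2$,*

$$\xi\Omega\le2\xi^2X(z)+(2+8\lambda\nu)\Gamma.\tag{12}$$

*Proof.* Consider one step, and put $P_j=|a^i_jc_k^B|$ and $p_j=|a_j^id_k|\le\lambda P_j$. Substituting (8) for $b_i$ in (9) gives $\gamma_k=\sum_jh_j$, where

$$h_j=x_j^k\int_0^{p_j}\big|e^{\pm P_j}-e^{\pm t}\big|\,dt,\qquad\mu_j:=|x_j^{k+1}-x_j^k|=x_j^k\big|e^{\pm p_j}-1\big|.$$

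The upper signs apply if the step increases $x$.

With the upper signs the integrand is concave and nonnegative, so $h_j\ge x^k_jp_j(e^{P_j}-1)/2$, while $\mu_j\le x_j^kp_je^{P_j}$. With the lower signs the integrand is at least $e^{-t}(1-e^{-P_j/2})$ on $[0,p_j/2]$. In both cases

$$h_j\ge\frac{\mu_j}2\big(1-e^{-P_j/2}\big)\ge\frac{\mu_j}2\cdot\frac{P_j}{2+P_j}.$$

If $p_j>\xi/\nu$, this gives $\mu_j\le(2+4\lambda\nu/\xi)h_j$. Otherwise $\mu_j\le(\xi/\nu)\max\{x_j^k,x_j^{k+1}\}$. Each component changes at most $\nu$ times, and $\sum_j\max_kx_j^k\le X(z)+\Omega$. Summing, we obtain

$$\Omega\le\xi\big(X(z)+\Omega\big)+(2+4\lambda\nu/\xi)\Gamma,$$

which implies (12). ∎

Write $I_+$ for the set of packing rows, $I_-$ for the set of covering rows, and $p_{ij}=|a_j^i|$. Define the *loads*

$$t_j(z):=\sum_{i\in I_+}p_{ij}z_i,\qquad u_j(z):=\sum_{i\in I_-}p_{ij}z_i,$$

so that $x_j(z)=\exp(u_j(z)-t_j(z)-1)$. We shall use numbers $L\ge2$ and $0<\varepsilon\le1$ such that

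$$\sum_j\max\{e^{-L}-x_j^*,\,0\}\le\varepsilon M/2,\tag{13}$$

and points $z\geq 0$ such that

$$u_j(z)\le L\quad\text{for all }j.\tag{14}$$

Nothing is assumed about the packing loads.

As in the usual analysis of coordinate descent [10], the next lemma compares the available gains with a move part of the way towards $z^*$. The point is to split that move into an increase and a decrease of each multiplier. By (2) and (3), the errors can then be collected column by column, where they depend on $A$ only through the loads.

LEMMA 4. *Assume (13). Let $z^*,z,z^{(1)},\dots,z^{(m)}$ satisfy (14), and let $z^{(i)}_l=z_l$ whenever $l\ge i$. Put $\omega_j=\max_i|x_j(z^{(i)})-x_j(z)|$. Let $\Delta_i$ be the maximum over $d\le z_i$ of $\Phi_i(z^{(i)},d)$ if $i\in I_+$, and of $\tilde\Phi_i(z^{(i)},d)$ if $i\in I_-$. Then, for $0<\xi\le1/2$,*

$$\sum_i\Delta_i\ge\frac\xi{4L}\Big(G(z)-\frac{\varepsilon M}2\Big)-\frac32\xi^2X(z)-\frac52\xi\sum_j\omega_j.\tag{15}$$

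*Proof.* Put $\eta=\xi/(4L)\le1/16$, $x=x(z)$ and $x^{(i)}=x(z^{(i)})$. The function maximized in $\Delta_i$ is concave and vanishes at $0$. So it is positive at no more than one of the points $\eta z_i$ and $-\eta z^*_i$, and $\Delta_i$ is at least the sum of its values there. Since $\langle b,z-z^*\rangle=G(z)-\sum_j(x_j-x_j^*)$, we obtain

$$\sum_i\Delta_i\ge\eta G(z)-\sum_j\big[U_j-V_j+\eta(x_j-x_j^*)\big],\tag{16}$$

where

$$U_j=\sum_{i\in I_-}x_j^{(i)}p_{ij}\big(e^{\eta z_i^*}-1\big)+\sum_{i\in I_+}x_j^{(i)}\big(e^{\eta p_{ij}z_i}-1\big),$$

$$V_j=\sum_{i\in I_-}x_j^{(i)}p_{ij}\big(1-e^{-\eta z_i}\big)+\sum_{i\in I_+}x_j^{(i)}\big(1-e^{-\eta p_{ij}z_i^*}\big).$$

Fix $j$. Write $t,u$ for its loads at $z$ and $t^*,u^*$ for its loads at $z^*$. Put $\hat t=\min\{t,3L\}$ and $\hat t^*=\min\{t^*,3L\}$. Every row has an entry of modulus $1$, so (14) gives $z_i,z_i^*\le L$ for $i\in I_-$.

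For $0\le y\le\xi$ we have $e^y-1\le(1+\xi)y$ and $1-e^{-y}\ge(1-\xi/2)y$. Using also the subadditivity of $1-e^{-y}$, we find

$$V_j\ge(x_j-\omega_j)(1-\xi/2)\,\eta\,(u+\hat t^*).\tag{17}$$

The first sum in $U_j$ is at most $(x_j+\omega_j)(1+\xi)\eta u^*$. For the second sum let $\tau_i=\sum_{l\in I_+,\,l\ge i}p_{lj}z_l$. The hypotheses on $z^{(i)}$ give $x_j^{(i)}\le e^{L-1-\tau_i}$. Also, for $i\in I_+$,

$$e^{\eta p_{ij}z_i}-1\le\int_{\tau_{i+1}}^{\tau_i}\eta e^{\eta\tau}\,d\tau.$$

So the second sum is at most

$$\int_0^t\min\{x_j+\omega_j,\ e^{L-1-\tau}\}\,\eta e^{\eta\tau}\,d\tau\le(x_j+\omega_j)(1+\xi)\eta\hat t+2\eta\beta\chi.$$

Here $\beta=e^{-2L-1}$, while $\chi=1$ if $t>3L$ and $\chi=0$ otherwise. We have used $e^{3\eta L}/(1-\eta)<2$.

Both $\eta(u^*+\hat t)$ and $\eta(u+\hat t^*)$ are at most $\xi$. Combining the estimates for $U_j$ with (17) therefore gives

$$U_j-V_j\le\eta\big[x_j(u^*-\hat t^*-u+\hat t)+2\beta\chi\big]+\tfrac32\xi^2x_j+\tfrac52\xi\omega_j.\tag{18}$$

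Let $y_j=\max\{x_j^*,e^{-L}\}$. Then $u^*-\hat t^*-1\le\log y_j$ and $u-\hat t-1\ge\log x_j$. So the bracket in (18) is at most $x_j\log(y_j/x_j)+2\beta\chi$.

We claim that this is at most $y_j-x_j$. For $\chi=0$ the claim is clear. For $\chi=1$ we have $x_j\le\beta$ and $6\beta\le e^{-L}\le y_j$, so that

$$x_j\log(y_j/x_j)+2\beta\le y_j/2-x_j+x_j\log2+2\beta\le y_j-x_j.$$

Substituting (18) into (16) and using (13), we obtain (15). ∎

## 4. Rates of convergence for inequalities

THEOREM 1. *Let $L\ge2$ and $0<\varepsilon\le1$ satisfy (13), and let $z^*$ and all iterates of (7) satisfy (14). Suppose that every step is a $(\theta,\lambda)$-step, and put*

$$T:=L^2\big(\varepsilon^{-1}+\log(1+G(z^0)/M)\big).$$

*There is an absolute constant $C$ for which the following statements hold.*

(i) *If each $i(k)$ is drawn uniformly from $\{1,\dots,m\}$, independently of the past, then $\mathbf E\,G(z^k)\le\varepsilon M$ for all $k\ge CmT/\theta$.*

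(ii) *Suppose that any $r$ consecutive steps use every row, and that for each $j$ at most $\nu$ of them use a row with $a^i_j\neq0$. Then $G(z^k)\le\varepsilon M$ for all $k\ge Cr(\theta^{-1}+\lambda\nu)T$.*

*Proof.* All gains are nonnegative. At an iterate $z$ put $g=G(z)-\varepsilon M/2$, and suppose that $g>0$. By (6), $X(z)\le2(2M+g)$.

In case (i) apply Lemma 4 with all $z^{(i)}=z$ and $\xi=g/(24L(2M+g))$. By (10), the conditional expectation of the next gain is at least

$$\frac\theta m\sum_i\Delta_i\ge\frac\theta m\cdot\frac{g^2}{192L^2(2M+g)}.$$

In case (ii) consider the next $r$ steps, with total gain $\Gamma$. Number the rows in the order of their first use, and let $z^{(i)}$ be the iterate just before the first use of row $i$. Then $z^{(i)}_l=z_l$ for $l\ge i$, and $\sum_j\omega_j\le\Omega$. By (10), $\Gamma\ge\theta\sum_i\Delta_i$. Lemmas 3 and 4 give

$$(\theta^{-1}+5+20\lambda\nu)\,\Gamma\ge\frac{\xi g}{4L}-13\xi^2(2M+g).$$

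For $\xi=g/(104L(2M+g))$ the right side equals $g^2/(832L^2(2M+g))$.

Define $h(y)=y^2/(2+y)$ for $y\ge0$ and $h(y)=0$ for $y<0$. This function is convex. In case (i) let $y_s$ be the expectation of $g/M$ after $s$ steps. In case (ii) let $y_s$ be the value of $g/M$ after $sr$ steps. Using Jensen's inequality in case (i), we have shown that

$$y_{s+1}\le y_s-h(y_s)/K,$$

with $K=192mL^2/\theta$ and $K=16640(\theta^{-1}+\lambda\nu)L^2$, respectively.

The function $\Psi(y)=2/y-\log y$ is convex for $y>0$, and $\Psi'=-1/h$. Hence $\Psi(y_{s+1})\ge\Psi(y_s)+1/K$ as long as $y_{s+1}>0$. If $y_s>\varepsilon/2$, it follows that

$$s/K\le\Psi(\varepsilon/2)-\Psi(y_0)\le5/\varepsilon+\log(1+G(z^0)/M).$$

This proves both statements. ∎

For cyclic control, $r=m$ and $\nu$ is the largest number of nonzero entries in a column. By Lemmas 1 and 2, the following methods take $(\lambda/3,\lambda)$-steps when run with a constant relaxation parameter $\lambda$:

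- Bregman's method;
- MART, if all rows are covering rows;
- the closed-form method that uses $c^M_k$ on covering rows and (11) on packing rows.

For systems of one kind, (13) and (14) need not be assumed.

COROLLARY. *Let all rows be of the same kind, let $z^0=0$, and let every step be a $(\theta,\lambda)$-step. For $0<\varepsilon\le1$ put $\Lambda=2+\log(n/\varepsilon)+|\log M|$. Then statements (i) and (ii) of Theorem 1 hold with $T=4\Lambda^2(\varepsilon^{-1}+\Lambda)$.*

*Proof.* Take $L=2\Lambda$. Then $ne^{-L}\le\varepsilon M/2$, which gives (13). By (5), $G(0)=D(x^*,x^0)$, and $x^0_j=1/e$ for all $j$.

For packing rows $u_j=0$ and $x^*\le x^0$, so $G(0)\le n/e$.

For covering rows $x^*\ge x^0$, so $G(0)\le M(1+\log M)$. At $z^*$ and at every iterate, (6) gives

$$u_j=1+\log x_j\le1+\log\big(2M(2+\log M)\big)\le L.$$

In both cases $\log(1+G(0)/M)\le\Lambda$. ∎

For a mixed system, (14) can be verified from a margin. Let $\bar x\ge0$ be feasible, with $\langle a^i,\bar x\rangle\le(1+\delta)b_i$ for all $i\in I_-$ and some $\delta>0$. Then (5) gives $\delta\sum_{i\in I_-}|b_i|z_i\le F(z)-\operatorname{ent}\bar x$. Hence at $z^*$ and at all iterates

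$$u_j\le\frac{F(z^0)-\operatorname{ent}\bar x}{\delta\min_{i\in I_-}|b_i|}.$$

Two examples show that the restrictions above are needed.

*MART on packing rows.* Take the single constraint

$$x_1+\varrho x_2\le\varrho e^{-2},\qquad z^0=0.$$

Bregman's method solves this problem in one step. We have $x_2^*\le e^{-2}$, so $z^*\ge1/\varrho$, and $x^*\to(0,e^{-2})$ as $\varrho\to0$. Thus $\Lambda$ stays bounded for fixed $\varepsilon$.

A MART step, underrelaxed or not, gives $e^{z^{k+1}}\le e\,(e^{z^k}+1/\varrho)$. By induction $z^k\le2k+\log(1/\varrho)$. For small $\varrho$ and all $k\le1/(8\varrho)$ it follows that $x_2^k\ge e^{-3/2}\ge e^{1/2}x_2^*$, and so

$$D(x^*,x^k)\ge(e^{1/2}-3/2)\,x_2^*>M/10.$$

The factor $1/\varrho$ that Lemma 1(ii) introduces into the bounds is therefore real. Repeating the MART step a fixed number of times on each row does not remove it.

*Mixed systems.* Take $n=N+1$, $z^0=0$ and the two constraints

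$$x_1\le1,\qquad-x_1-\frac1N\sum_{j\ge2}x_j\le-2.$$

Here $z^*=(N-1,N)$ and $x^*=(1,\dots,1)$, so $\Lambda=O(\log(n/\varepsilon))$. Use any control, and any $c_k$ between $0$ and $c_k^B$.

As long as $z_2\le N$ we have $x_j\le1$ for $j\ge2$. A step that lowers $x_1$ then leaves $x_1\ge1$, so $x_1\ge1/e$ throughout. A step that raises $z_2$ leaves $x_1\le2$, and so raises $z_2$ by at most $\log(2e)<2$. For $k\le N/4$ we conclude that $x_j^k\le e^{-1/2}$ for $j\ge2$, and

$$D(x^*,x^k)\ge N(e^{-1/2}-1/2)>M/20.$$

Hence the Corollary does not extend to mixed systems, even for exact steps.

We turn to the sharpness of Theorem 1. Suppose that its hypotheses hold for every $\varepsilon$, and that $\theta$ is of order $\lambda$. For large $k$ it then bounds the gap by a constant multiple of

$$\frac1\lambda\cdot\frac{mL^2M}k\quad\text{(random control)},\qquad\Big(\frac1\lambda+\lambda\nu\Big)\frac{mL^2M}k\quad\text{(cyclic control)}.\tag{19}$$

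Both terms are attained, even by the primal error.

THEOREM 2. *Let $L\ge2$ and $0<\lambda\le1$, let $\nu\ge2$ divide $m$, and fix one of the two kinds of rows. Consider any method whose parameter lies between $\lambda c^M$ and $\lambda c^B$ at every step. For all sufficiently large $k$, each of the following is achieved by some system and some $z^0$.*

(i) *With cyclic control,* $\ D(x^*,x^k)\ge\dfrac{\lambda\nu}{2000}\cdot\dfrac{mL^2M}k$.

(ii) *If $\nu=2$, then with every control,* $\ D(x^*,x^k)\ge\dfrac1{2000\lambda}\cdot\dfrac{mL^2M}k$.

*The system depends on $k$. It has $n=m$, all its rows are of the given kind, and every column has $\nu$ nonzero entries, each of modulus at least $1/2$. Moreover $G(z^0)\le e^{L/2}M$, and the hypotheses (13) and (14) of Theorem 1 hold for every $\varepsilon$. If $\lambda=1$, one may take $z^0=0$.*

The proof is given in the Appendix. By Lemma 1 these methods take $(\lambda/2,\lambda)$-steps on the systems of the theorem, so (19) applies to them. For even $m$ divisible by $\nu$, the second expression in (19) is thus the exact worst-case order for cyclic control. It is least when $\lambda$ is of order $\nu^{-1/2}$.

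That underrelaxation can improve worst-case bounds is known for Kaczmarz's method for linear equations [11]. The matrices in the Appendix are of the type used by Sun and Ye [14] to separate cyclic from random coordinate descent on quadratics.

## 5. Conclusions

The sign conditions under which MART for inequalities was introduced give more than convergence. When all rows are of one kind, they give bounds for Bregman's method in which the entries of the matrix do not appear. On normalized covering rows the secant approximation loses at most a constant factor in these bounds. On packing rows it can lose the reciprocal of the smallest nonzero entry, and formula (11) recovers this loss at the same order of cost per step. Under cyclic control exact steps are not the best choice in the worst case, since shorter ones gain a factor of order $\sqrt\nu$.

These are worst-case statements, and we have not tested (11) or the choice $\lambda=\nu^{-1/2}$ on reconstruction problems. The lower bounds concern large $k$, so they do not show that the logarithmic term in $T$ is needed. Mixed systems without a positive solution are not covered.

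## Appendix

Here we prove Theorem 2. Put $\ell=L/2\ge1$, and let $\sigma=1$ for covering rows and $\sigma=-1$ for packing rows. The system is a direct sum of $m/\nu$ identical blocks of order $\nu$, which depend on a small $\alpha>0$. Constants in $O(\cdot)$ may depend on $\ell,\lambda,\nu,m$, but not on $\alpha$ or the control. Until the last two paragraphs we consider one block and count only its own steps.

*The block.* Let

$$a^i_j=-\sigma(1-\alpha+\alpha\delta_{ij}),\qquad B=(1-\alpha)\nu+\alpha,\qquad b_i=-\sigma Be^{\sigma\ell-1}.$$

With $Z=\sum_iz_i$ we have $\log x_j(z)=\sigma((1-\alpha)Z+\alpha z_j)-1$. At $z_i^*=\ell/B$ all constraints hold with equality, so $x_j^*=e^{\sigma\ell-1}\ge e^{-L}$. This gives (13) for every $\varepsilon$. Define

$$R(z,y)=(1-\alpha)Z-\ell+\sigma\log\frac{(1-\alpha)\sum_je^{\sigma\alpha z_j}+\alpha e^{\sigma\alpha y}}B,$$

and put $R_i=R(z,z_i)$ and $R_0=R(z,0)$. The MART parameter for row $i$ is $R_i$. By Lemma 1, $c_k=\lambda(1+O(\alpha))R_{i(k)}$.

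The function $R$ increases in every argument, and

$$0\le R_0-\big((1-\alpha)Z-\ell\big)\le\alpha\max_jz_j.\tag{A1}$$

Put $\kappa=\alpha^2/\nu$. Differentiation shows that, for bounded $z\ge0$,

$$R_i=R_0+\kappa(1+O(\alpha))z_i,\qquad\partial R_0/\partial z_j=1+O(\alpha).\tag{A2}$$

*The iteration.* Start from $z^0=\ell e^1$. Then $-\alpha\ell\le R_0\le0$ by (A1). Also $G(z^0)=O(\alpha^2)M$, by (5).

The inequality $R_0\le0$ persists. Indeed, a step that lowers $z_i$ lowers $R_0$. A step that raises $z_i$ does not pass the hyperplane, and so leaves $R_0\le R_i\le0$. By (A1) we always have $Z\le\ell/(1-\alpha)\le L$, which gives (14). By (A2), $R_i\le2\kappa z_i$, so $d_k=c_k$ at every step.

Put $v_k=-R_0(z^k)/\kappa\ge0$ and $y_k=z^k_{i(k)}$. Then $v_0=O(1/\alpha)$, and (A2) gives

$$\begin{aligned}z^{k+1}_{i(k)}-z^k_{i(k)}&=\kappa\lambda(1+O(\alpha))(v_k-y_k)+O(\alpha^3),\\ v_{k+1}-v_k&=-\lambda(1+O(\alpha))(v_k-y_k)+O(\alpha).\end{aligned}\tag{A3}$$

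Hence $v_k=O(1)+O(1/\alpha)(1-\lambda/2)^k$. Choose $k_0=O(\log(1/\alpha))$ with $(1-\lambda/2)^{k_0}\le\alpha$. During the first $2k_0$ steps $z$ moves by $O(\alpha)$ in total.

For $k\ge k_0$ each step moves $z$ by $O(\alpha^2)$, and $v_{k+1}=(1-\lambda)v_k+\lambda y_k+O(\alpha)$. Solving this recursion, we obtain for $k\ge2k_0$

$$z^{k+1}_{i(k)}-z^k_{i(k)}=\kappa\lambda\Big(\sum_{h=1}^{k_0}\lambda(1-\lambda)^{h-1}z^k_{i(k-h)}-z^k_{i(k)}\Big)+O(\alpha^3).\tag{A4}$$

*The error.* Let $q=\exp(2\pi\sqrt{-1}/\nu)$ and $\zeta=\sum_jq^jz_j$. Up to step $2k_0$ we have $|\zeta|=\ell+O(\alpha)$. Put

$$w_j=\log(x_j/x_j^*)=\sigma\big((1-\alpha)Z-\ell+\alpha z_j\big).$$

Since $R_0=O(\alpha)$, (A1) gives $w_j=O(\alpha)$. Also $\alpha|\zeta|=|\sum_jq^jw_j|\le\sqrt\nu\,\|w\|_2$. Let $M'$ be the sum of the $x_j^*$ in the block. The block contributes to $D(x^*,x)$ the amount

$$\frac{M'}\nu\sum_j(e^{w_j}-1-w_j)\ge(1-O(\alpha))\frac{M'\alpha^2|\zeta|^2}{2\nu^2}.\tag{A5}$$

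*The start $z^0=0$ for $\lambda=1$.* In this case $G(0)=M(e^{-\sigma\ell}-1+\sigma\ell)\le e^\ell M$. The first step in a block, on row $i$ say, leads to $z=z_ie^i$ with $\ell\le z_i\le\ell/(1-\alpha)$ and $-\alpha\ell\le R_0\le0$. The analysis above applies from that point on. A block that receives no step contributes a fixed positive multiple of $M'$, which exceeds the amounts used below.

*Proof of* (i). Under cyclic control, (A4) shows that a sweep after step $2k_0$ replaces $\zeta$ by $(1-\kappa\mu)\zeta+O(\alpha^3)$, where

$$\mu=\frac{\lambda(1-q)}{1-(1-\lambda)q},\qquad0<\operatorname{Re}\mu=\frac{\lambda(2-\lambda)(1-\cos(2\pi/\nu))}{|1-(1-\lambda)q|^2}\le\frac{4\pi^2}{\lambda\nu^2}.$$

Now let $k$ count the steps of the whole system. Choose $\alpha$ so that $\kappa k/m=\lambda\nu^2/(8\pi^2)$; then $\alpha\to0$ as $k\to\infty$. There are $O(\alpha^{-2})$ sweeps, so the error terms add up to $O(\alpha)$. After $k$ steps $|\zeta|\ge\ell e^{-1/2}-o(1)$ in every block. Summing (A5), we get

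$$D(x^*,x^k)\ge(1-o(1))\frac{\lambda\nu\,m\ell^2M}{16\pi^2e\,k}.$$

Since $\ell^2=L^2/4$ and $64\pi^2e<2000$, this proves (i).

*Proof of* (ii). Let $\nu=2$, and choose $\alpha$ so that $\alpha^2=2\kappa=m/(4\lambda k)$. Under any control, at least half of the $m/2$ blocks receive at most $4k/m$ of the first $k$ steps. All $z_i$ lie in $[0,\ell/(1-\alpha)]$. So by (A4) each step of a block after its first $2k_0$ changes $\zeta$ by at most $\kappa\lambda\ell(1+O(\alpha))$. In these blocks, therefore, $|\zeta|\ge\ell/2-O(\alpha)$. Summing (A5) over them gives

$$D(x^*,x^k)\ge(1-o(1))\frac{m\ell^2M}{256\lambda k}=(1-o(1))\frac{mL^2M}{1024\lambda k},$$

which proves (ii). ∎
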